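# Sharp step size conditions for distributed total least squares estimation without local eigenvalue separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the distributed total least squares (D-TLS) algorithm of Bertrand and Moonen, each node broadcasts one local eigenvector per iteration. The existing convergence theory uses vanishing step sizes and assumes that the two smallest local eigenvalues stay separated. We assume only that the network is connected and that the network-wide matrix has an eigengap $\Delta>0$. On a network with $E$ links, a fixed step size $\mu$ gives exact convergence for all distributions of the data and all ways of breaking ties if and only if $\mu<\Delta/(2E)$. Below this threshold every run converges geometrically, with constants that depend on the run. Step sizes $ci^{-p}$ with $p>0$ work for all data if and only if $p<1$, so the classical choice $c/i$ can fail. A guarded variant with one inverse power iteration per step converges below the same threshold, provided its guard parameter is small. Finally, we extend the algorithm to smooth nonconvex costs on a compact set whose sum has a unique, nondegenerate minimizer. If the local problems are solved globally and the fixed step size is small, the nodes converge geometrically to this minimizer while exchanging only their estimates.**

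***Index Terms*—Distributed estimation, wireless sensor networks, total least squares, dual decomposition, nonconvex optimization, chip-firing**

## I. Introduction

We consider an overdetermined system $Uw\approx d$ in which both sides are noisy. Its total least squares (TLS) solution is obtained from the eigenvector for the smallest eigenvalue of $R=[U\,|\,d]^T[U\,|\,d]$ [3]. When the equations are spread over a sensor network, $R$ is a sum of local matrices, and the nodes have to find this eigenvector without forming the sum.

The D-TLS algorithm [2] does so by dual decomposition of the lifted consensus constraints $x_kx_k^T=x_qx_q^T$. In [1], Bertrand and Moonen lowered its cost by replacing each local eigenvalue decomposition (EVD) with one inverse power iteration (IPI). The guarantees for both algorithms need vanishing step sizes. They also need the two smallest eigenvalues at each node to stay separated [1, Assumption 3], which is a property of the run and cannot in general be checked beforehand. The degenerate case is left open in [1, Section IV-B]. For fixed step sizes, [1] gives simulations and anticipates convergence to a neighborhood of the solution.

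The same obstacles occur elsewhere. General results on fixed-step dual subgradient methods give approximate solutions after averaging [4]. For nonconvex multi-agent problems, Zhu and Martínez [5] obtain primal convergence by assuming unique local minimizers at the dual limit, and they ask for weaker conditions. The linear rate of Ding and Grimmer for spectral bundle methods [6] requires as many eigenvectors per iteration as the largest nullity of an optimal dual slack matrix. In D-TLS, such a matrix can vanish at all nodes but one. Decentralized power and gradient-tracking methods [7]–[9] have explicit linear rates, which we do not improve, but they depend on an initial overlap with the solution.

In this paper, we settle the degenerate case for D-TLS with fixed or polynomially decreasing step sizes, assuming only that $R$ has an eigengap. We find the exact worst-case threshold for fixed steps on every connected network, and we prove geometric convergence of every run below it. For steps $ci^{-p}$ with $p>0$, we show that the separation assumption can be dropped exactly when $p<1$. The convergence results hold for eigenspaces of any dimension, and hence also for distributed principal component analysis. The proof of the geometric rate applies to a general class of nonconvex problems with non-unique multipliers. It yields a D-TLS-type algorithm for smooth costs with a unique nondegenerate global minimizer.

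Monitoring the distance to a reference multiplier is the classical argument for Uzawa's method [10] and for the perceptron [11]. The sharp threshold comes from running it in a different metric, adapted to the solution. The matching counterexample uses the acyclic orientations of chip-firing theory [12]. Lifting prices to a kernel feature space is known from combinatorial auctions [13], [14], and the way in which oscillations restore stability resembles the self-stabilization of gradient descent in [15].

The paper is organized as follows. Section II reviews D-TLS, and Section III defines two variants. Section IV states and discusses the results. Section V contains the convergence proofs, and Section VI the counterexamples. Section VII concludes.

## II. Distributed Total Least Squares (D-TLS) Algorithm

Consider a connected undirected network with $K\ge2$ nodes and $E$ links. Node $k$ has a set $\mathcal N_k$ of $d_k$ neighbors. The graph Laplacian is $L$, with pseudo-inverse $L^\dagger$. For matrices, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

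Node $k$ holds a real symmetric $N\times N$ matrix $R_k$. Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $R=\sum_kR_k$, and fix $1\le r<N$. Whenever D-TLS is concerned, we assume that

$$\Delta=\lambda_{r+1}-\lambda_r>0. \tag{1}$$

Let $\mathcal G$ be the set of orthogonal projectors of rank $r$. The goal is to find the unique minimizer $X^*$ of $\langle R,X\rangle$ over $\mathcal G$. The algorithm is given in Table I.

**TABLE I. The D-TLS algorithm.**

> Set $M_k^{(1)}=R_k$. For $i=1,2,\dots$, each node $k$:
>
> 1) selects any minimizer $X_k^{(i)}$ of $\langle M_k^{(i)},X\rangle$ over $\mathcal G$, i.e., a projector onto eigenvectors for the $r$ smallest eigenvalues of $M_k^{(i)}$;
> 2) broadcasts these $r$ eigenvectors to its neighbors;
> 3) updates, with step size $\mu_i>0$,
> $$M_k^{(i+1)}=M_k^{(i)}+\mu_i\sum_{q\in\mathcal N_k}\big(X_k^{(i)}-X_q^{(i)}\big). \tag{2}$$

A *run* is any sequence generated in this way, with ties broken arbitrarily. We measure its error by

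$$e_i=\sum_kd_k\,\varepsilon\big(X_k^{(i)}\big),\qquad \varepsilon(X)=\tfrac12\|X-X^*\|_F^2 .$$

The algorithm of [2] is the case $r=1$ and $R_k=[U_k\,|\,d_k']^T[U_k\,|\,d_k']$, where $U_kw\approx d_k'$ are the equations of node $k$. Then $X^*=x^*x^{*T}$, and $\varepsilon(xx^T)$ is the squared sine of the angle between $x$ and $x^*$. If the last entry of $x^*$ is nonzero, the TLS estimate is a smooth function of $X$ near $X^*$, so convergence and rates carry over to it.

**Remark I:** Adding multiples of the identity to the $R_k$ changes neither $\Delta$ nor the $X_k^{(i)}$. The algorithm also commutes with orthogonal changes of basis. For $r=1$, the examples in Section VI can therefore be turned into TLS problems with a well-defined solution.

## III. Two Variants of the D-TLS Algorithm

### A. Guarded inverse power iterations

Let $r=1$, and fix a step size $\mu$ and a guard parameter $\omega>0$. Node $k$ stores a shift $\sigma_k$ and the matrix $P_k=(M_k-\sigma_kI)^{-1}$. As in [1], it follows (2) by $d_k+1$ rank-one updates of $P_k$. We apply the positive update first. Then $M_k-\sigma_kI$ remains positive definite exactly when all Sherman–Morrison denominators are positive.

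If this test is passed and $\|P_kx_k^{(i-1)}\|\ge1/(\omega d_k)$, the node performs a single IPI:

$$x_k^{(i)}=P_kx_k^{(i-1)}/\|P_kx_k^{(i-1)}\| .$$

Otherwise, and at $i=1$, it *resets*. It takes an exact eigenvector as in Table I, sets $\sigma_k=\lambda_{\min}(M_k^{(i)})-\omega d_k/2$, and recomputes $P_k$. In both cases $X_k^{(i)}=x_k^{(i)}x_k^{(i)T}$. An iteration without a reset costs $O(d_kN^2)$ operations.

### B. General cost functions

Suppose that node $k$ has a cost $f_k$ on a compact set $\mathcal S_0\subset\mathbb R^P$, and let $\kappa$ be a positive semidefinite kernel. Starting from $f_k^{(1)}=f_k$, the nodes iterate

$$x_k^{(i)}\in\arg\min_{x\in\mathcal S_0}f_k^{(i)}(x),\qquad f_k^{(i+1)}=f_k^{(i)}+\mu\sum_{q\in\mathcal N_k}\big(\kappa(x_k^{(i)},\cdot)-\kappa(x_q^{(i)},\cdot)\big). \tag{3}$$

Only the points $x_k^{(i)}$ are transmitted. D-TLS with $r=1$ is the case of quadratic costs on the unit sphere with $\kappa(x,y)=(x^Ty)^2$.

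With a fixed step size, both (2) and (3) are instances of Uzawa's method for minimizing $f(x)$ over $x\in\mathcal S$ subject to $h(x)=0$:

$$x_i\in\arg\min_{x\in\mathcal S}\ f(x)+\langle\Lambda_i,h(x)\rangle,\qquad \Lambda_{i+1}=\Lambda_i+\mu h(x_i). \tag{4}$$

Here $h$ takes values in a real Hilbert space. The correspondence is made explicit in Section V-D.

## IV. Convergence Properties

### A. Fixed step sizes

Define

$$\mu^*=\frac{\Delta}{2E},\qquad Y_k^\circ=\frac{d_k}{2E}R,\qquad \Gamma=\sum_{k,q}L^\dagger_{kq}\,\langle R_k-Y_k^\circ,R_q-Y_q^\circ\rangle .$$

The number $\Gamma$ measures how unevenly the data are distributed. Our main result is the following.

**Theorem IV.1.** *Consider D-TLS with $\mu_i=\mu$.*

*(a) If $\mu<\mu^*$, every run satisfies*

$$\sum_{i=1}^\infty e_i\le\frac{\Gamma}{2\mu(\mu^*-\mu)} . \tag{5}$$

*(b) If $\mu<\mu^*$, then for every run there are $C<\infty$ and $\beta<1$ with $e_i\le C\beta^i$. The matrices $M_k^{(i)}$ also converge geometrically.*

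*(c) For every connected network, every $R$ satisfying (1) and every $\mu\ge\mu^*$, there are symmetric $R_k$ with sum $R$ and a run with $e_i\ge1$ for all $i$. If $\mu>\mu^*$, this run involves no ties.*

The threshold depends on the network only through the number of links. Informally, a node that disagrees with its neighbors enlarges its own eigengap at their expense. Node $k$ needs a share $\mu d_k$, and the network has a total of $\Delta$ to distribute. Part (c) is a worst-case statement, so particular data may tolerate larger steps.

The bound (5) is smallest at $\mu=\mu^*/2$. In the experiment of [1, Section VI], $E=30$ and the mean of $R$ has eigengap $120$. This gives $\mu^*/2=1$, which is the step size reported there as empirically best for D-TLS. This is only a plausibility check, since the gap of $R$ differs from that of its mean.

### B. Vanishing step sizes

**Theorem IV.2.** *(a) Let $\mu_i$ be nonincreasing, with $\mu_i\to0$ and $1/\mu_{i+1}-1/\mu_i\to0$. Then every run of D-TLS satisfies $\sum_ie_i<\infty$.*

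*(b) Let $\sup_ii\mu_i<\infty$. Then there is a problem with $K=2$, $N=3$, $r=1$ and $\Delta>0$ that has a run with $e_i\not\to0$.*

In particular, $\mu_i=ci^{-p}$ with $c,p>0$ works for all data if and only if $p<1$. Such steps require no knowledge of $\Delta$ or $E$. The classical conditions $\sum\mu_i=\infty$ and $\sum\mu_i^2<\infty$ are thus not sufficient without the separation assumption, and the second one is not necessary.

### C. Guarded inverse power iterations

**Theorem IV.3.** *If $\mu+\omega<\mu^*$, every run of the algorithm of Section III-A satisfies*

$$\sum_ie_i\le\frac{\Gamma}{2\mu(\mu^*-\mu-\omega)},$$

*and each node resets only finitely often.*

We do not claim a geometric rate for this variant, and the theorem does not cover the unguarded algorithm of [1].

### D. General cost functions

For (4), we use three conditions at a point $x^*\in\mathcal S$ with $h(x^*)=0$.

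**Condition 1:** $\mathcal S$ is a compact subset of a Euclidean space, and $f$ and $h$ are continuous. Near $x^*$, $\mathcal S$ is a $C^4$ submanifold without boundary, and $f$ and $h$ are $C^4$.

**Condition 2:** There are $\Lambda^\circ$ and $c>0$ such that $f(x)+\langle\Lambda^\circ,h(x)\rangle\ge f(x^*)+c\|x-x^*\|^2$ on $\mathcal S$.

**Condition 3:** Every tangent vector $v$ with $h'(x^*)v=0$ is the velocity at $x^*$ of a $C^1$ curve in $\mathcal S$ on which $h=0$.

Condition 1 gives an $\ell>0$ with $\|h(x)\|\le\ell\|x-x^*\|$ on $\mathcal S$. Condition 3 allows redundant constraints, so the multipliers need not be unique.

**Theorem IV.4.** *Under Conditions 1–3, let $0<\mu<2c/\ell^2$. Then in every run of (4), from any $\Lambda_1$, the points $x_i$ converge geometrically to $x^*$, and the $\Lambda_i$ converge geometrically. The constants may depend on the run.*

Nothing is assumed about the limit of the $\Lambda_i$. The limiting Lagrangian may have several minimizers and a singular Hessian.

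**Corollary IV.5.** *Let $f_k\in C^\infty(\mathbb R^P)$, and let $F=\sum_kf_k$ have a unique minimizer $x^*$ on the compact set $\mathcal S_0$. Suppose that $\mathcal S_0$ is a smooth submanifold without boundary near $x^*$ (for example, $x^*$ is an interior point), and that the Hessian of $F|_{\mathcal S_0}$ at $x^*$ is positive definite. Let $\kappa$ be the reproducing kernel of the Sobolev space $H^s(\mathbb R^P)$, with $s>P/2+4$. Then there is a $\mu_0>0$ such that, for $0<\mu<\mu_0$, every run of (3) converges geometrically to $x^*$ at all nodes.*

The costs may have any number of local minima. The price is a global minimization at each node in each iteration, which is practical only for small $P$ or structured costs.

## V. Convergence Proofs

### A. Preliminaries

We use an orthonormal basis in which $X^*=\mathrm{diag}(I_r,0)$, and partition symmetric matrices as

$$Z=\begin{bmatrix}A(Z)&B(Z)^T\\B(Z)&D(Z)\end{bmatrix}.$$

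The sharp threshold comes from the inner product

$$[Z,Z']=\langle A(Z),A(Z')\rangle+\langle B(Z),B(Z')\rangle+\langle D(Z),D(Z')\rangle,$$

which counts the off-diagonal block once instead of twice. On tuples $Z=(Z_k)$ with zero sum, define the norms

$$\|Z\|_*^2=\sum_{k,q}L^\dagger_{kq}[Z_k,Z_q],\qquad \|Z\|_L^2=\sum_{k,q}L^\dagger_{kq}\langle Z_k,Z_q\rangle .$$

They satisfy $\|Z\|_*\le\|Z\|_L$. The update (2) reads $M^{(i+1)}=M^{(i)}+\mu_iLX^{(i)}$, and it preserves $\sum_kM_k=R$. Since $L^\dagger L$ projects onto the zero-sum vectors,

$$\|Z+\mu LX\|_*^2=\|Z\|_*^2+2\mu\sum_k[Z_k,X_k-X^*]+\mu^2\sum_{\text{links }kq}[X_k-X_q,X_k-X_q]. \tag{6}$$

The same identity holds for $\|\cdot\|_L$ and $\langle\cdot,\cdot\rangle$.

For $\theta\ge0$, let $\Omega_\theta$ be the closed set of tuples $Y$ with $\sum_kY_k=R$ and

$$B(Y_k)=0,\qquad \lambda_{\min}(D(Y_k))-\lambda_{\max}(A(Y_k))\ge\theta d_k\quad\text{for all }k.$$

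The set $\Omega_0$ corresponds to the dual solution set in [1]. We have $Y^\circ\in\Omega_\theta$ for all $\theta\le\mu^*$. The eigenvalue difference is concave in $Y_k$, so

$$t\,\Omega_\theta+(1-t)\,\Omega_{\theta'}\subset\Omega_{t\theta+(1-t)\theta'},\qquad 0\le t\le1. \tag{7}$$

**Lemma V.1.** *Let $X,X'\in\mathcal G$.*

*(i) If $X$ minimizes $\langle M,\cdot\rangle$ over $\mathcal G$, then $[M,X-X^*]\le0$.*

*(ii) If $Y\in\Omega_\theta$, then $[Y_k,X-X^*]=\langle Y_k,X-X^*\rangle\ge\theta d_k\,\varepsilon(X)$.*

*(iii) $[X-X',X-X']\le2\varepsilon(X)+2\varepsilon(X')$.*

*Proof:* A singular value decomposition gives orthonormal bases $(a_j)$ and $(x_j)$ of the ranges of $X^*$ and $X$ with $a_j^Tx_l=c_j\delta_{jl}$. Write $x_j=c_ja_j+y_j$ and $s_j^2=1-c_j^2$. Then $X^*y_j=0$, $y_j^Ty_l=s_j^2\delta_{jl}$ and $\varepsilon(X)=\sum_js_j^2$. Embedded in $N\times N$ matrices, the blocks of $X-X^*$ are

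$$A=-\sum_js_j^2a_ja_j^T,\qquad B=\sum_jc_jy_ja_j^T,\qquad D=\sum_jy_jy_j^T. \tag{8}$$

Hence, for every symmetric $M$,

$$[M,X-X^*]=\sum_j\big(y_j^TMx_j-s_j^2\,a_j^TMa_j\big). \tag{9}$$

(i) The range of a minimizer is invariant under $M$, and $Xy_j=s_j^2x_j$. Therefore $y_j^TMx_j=y_j^TXMx_j=s_j^2x_j^TMx_j$. Replacing the single vector $x_j$ by $a_j$ gives another orthonormal system, so minimality yields $x_j^TMx_j\le a_j^TMa_j$. Every term of (9) is thus nonpositive.

(ii) The two products agree because $B(Y_k)=0$. By (8), they equal $\sum_j(y_j^TY_ky_j-s_j^2a_j^TY_ka_j)\ge\theta d_k\sum_js_j^2$.

(iii) Let $A',B',D'$ be the blocks of $X'-X^*$. By semidefiniteness, $\langle A,A'\rangle\ge0$ and $\langle D,D'\rangle\ge0$. Thus $[X-X',X-X']$ is at most $\|A\|_F^2+2\|B\|_F^2+\|D\|_F^2$ plus the same expression for $X'$. This expression equals $\sum_j(2s_j^4+2c_j^2s_j^2)=2\varepsilon(X)$. ∎

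For a tuple $M$ with sum $R$, define the duality gap

$$g(M)=\sum_k\Big(\langle M_k,X^*\rangle-\min_{X\in\mathcal G}\langle M_k,X\rangle\Big),\qquad g_i=g(M^{(i)}).$$

Each summand is nonnegative.

**Lemma V.2.** *For every run and every $Y\in\Omega_\theta$,*

$$\|M^{(i+1)}-Y\|_*^2\le\|M^{(i)}-Y\|_*^2-2\mu_i(\theta-\mu_i)e_i, \tag{10}$$

$$\|M^{(i+1)}-Y\|_L^2\le\|M^{(i)}-Y\|_L^2-2\mu_ig_i-2\mu_i(\theta-2\mu_i)e_i. \tag{11}$$

*Proof:* Take $Z=M^{(i)}-Y$ in (6). By Lemma V.1, the first sum is at most $-\theta e_i$ and the second is at most $2e_i$. For the Frobenius product, the first sum is at most $-g_i-\theta e_i$. The second is at most $4e_i$, because $\|X-X'\|_F^2\le4\varepsilon(X)+4\varepsilon(X')$. ∎

### B. Square-summable runs converge geometrically

A contraction argument is not available, since the linearized iteration at the limit may be singular, unstable, or have the eigenvalue $-1$. We show that all these components are controlled by the strictly stable ones.

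**Theorem V.3.** *Let Conditions 1–3 hold, and let $\mu>0$ be arbitrary. If a run of (4) satisfies $\sum_i\|x_i-x^*\|^2<\infty$, then $x_i$ and $\Lambda_i$ converge geometrically.*

*Proof:* All indices are taken large, and $C$ denotes constants that do not depend on them.

*Step 1: coordinates.* Take a chart $u$ with $x^*$ at $u=0$. Let $J=h'(0)$, and let $\Pi$ be the orthogonal projector onto its finite-dimensional range. The map $u\mapsto J^\dagger\Pi h(u)+(I-J^\dagger J)u$ is $C^4$ with derivative $I$ at $0$. Using it as a new chart, we obtain

$$h(u)=Ju+\psi(u),\qquad \Pi\psi=0,\qquad \psi(0)=0,\qquad \psi'(0)=0 .$$

The increments $\mu\psi(u_i)$ of $(I-\Pi)\Lambda_i$ are summable, so this sequence converges. With $J^T$ and $\psi'^T$ denoting adjoints, stationarity gives

$$\nabla f(u_i)+J^T\Lambda_i+\psi'(u_i)^T(I-\Pi)\Lambda_i=0 .$$

Hence $J^T\Lambda_i$ converges, and so does $\Pi\Lambda_i$. Let $\Lambda_\infty=\lim\Lambda_i$, and put

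$$b_i=\Pi(\Lambda_i-\Lambda_\infty),\qquad w_i=(I-\Pi)(\Lambda_i-\Lambda_\infty),\qquad \varphi=f+\langle\Lambda_\infty,h\rangle .$$

Then $\nabla\varphi(0)=0$ and

$$\begin{gathered}b_{i+1}=b_i+\mu Ju_i,\qquad w_{i+1}=w_i+\mu\psi(u_i),\\ \nabla\varphi(u_i)+J^Tb_i+\psi'(u_i)^Tw_i=0.\end{gathered} \tag{12}$$

The matrix $H=\nabla^2\varphi(0)$ is positive semidefinite, as a limit of Hessians at minimizers. Let $G=\mu J^TJ$. If $Jv=0$ and $v\ne0$, then $\varphi=f$ on the curve of Condition 3, and Condition 2 gives $v^THv>0$. Thus $H+G$ is positive definite. After a linear change of coordinates, $H+G=I$ and $H$ is diagonal, with entries $\eta\in[0,1]$.

*Step 2: the modes.* Define the tails

$$\rho_i=\sup_{j\ge i}\big(\|u_j\|+\|w_j\|\big),\qquad S_i=\sum_{j\ge i}\|u_j\|^2,$$

which both tend to zero. Put $\xi_j=Hu_j+J^Tb_j$. By (12), $\|\xi_j\|\le C\rho_i\|u_j\|$ for $j\ge i$. In a coordinate where $H$ has the entry $\eta$, (12) gives the scalar relation

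$$\eta\,u_{j+1}=(2\eta-1)u_j+\xi_{j+1}-\xi_j. \tag{13}$$

There are four cases.

- If $\eta=1$, the corresponding column of $J$ vanishes, and $u_j=\xi_j$ in this coordinate.
- If $1/3<\eta<1$, (13) contracts forward in time, with factor $|2-1/\eta|<1$.
- If $0\le\eta<1/3$, (13) contracts backward in time, with factor $\eta/(1-2\eta)<1$.
- If $\eta=1/3$, (13) reads $u_{j+1}+u_j=3(\xi_{j+1}-\xi_j)$.

Let $p_j$ and $m_j$ be the parts of $u_j$ in the second and the fourth case, and let $n_j=u_j-m_j$. All these sequences are square-summable. Taking $\ell^2$ norms over $j\ge i$ in the first three cases gives

$$\sum_{j\ge i}\|n_j\|^2\le C\big(\|p_i\|^2+\rho_i^2S_i\big). \tag{14}$$

*Step 3: the oscillating part.* Let $W_j=\frac12\|b_j\|^2+\|w_j\|^2$. From (12), with $u=u_j$,

$$\frac{W_j-W_{j+1}}{\mu}=u^T\nabla\varphi(u)-\tfrac12u^TGu+\langle w_j,\psi'(u)u-2\psi(u)\rangle-\mu\|\psi(u)\|^2 .$$

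The weight $\frac12$ in $W_j$ produces the combination $\psi'(u)u-2\psi(u)$, whose quadratic terms cancel. By Taylor's theorem, there is a cubic form $T$ such that, for $j\ge i$,

$$\frac{W_j-W_{j+1}}{\mu}=u_j^T\big(H-\tfrac12G\big)u_j+T(u_j)+O\big(\rho_i^2\|u_j\|^2\big). \tag{15}$$

The matrix $H-\frac12G$ is diagonal with entries $(3\eta-1)/2$. The first term on the right is therefore $O(\|n_j\|^2)$. For the second term,

$$|T(u_j)-T(m_j)|\le C\|n_j\|\|u_j\|^2\le C\big(\|n_j\|^2+\rho_i^2\|u_j\|^2\big).$$

Since $T$ is odd and $\|m_{j+1}+m_j\|\le C\rho_i^2$, we also have, for $l\ge i$,

$$2\Big|\sum_{j\ge l}T(m_j)\Big|\le|T(m_l)|+\sum_{j\ge l}|T(m_j)+T(m_{j+1})|\le C\big(\rho_i^3+\rho_i^2S_i\big).$$

Sum (15) over $j\ge l$, and use $W_j\to0$ and (14). This yields

$$\sup_{l\ge i}W_l\le C\big(\|p_i\|^2+\rho_i^2(S_i+\rho_i)\big). \tag{16}$$

*Step 4: conclusion.* The definition of $\xi_l$ gives $\|m_l\|\le C(\|b_l\|+\rho_i^2)$ for $l\ge i$. Together with (14) and (16), this shows that

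$$\rho_i^2\le C\|p_i\|^2+C\rho_i^2(S_i+\rho_i).$$

For large $i$, the last term can be absorbed into the left side, so $\rho_i\le C\|p_i\|$. Let $\beta_0<1$ be the largest factor in the second case of Step 2, or $0$ if that case does not occur. By (13),

$$\|p_{i+1}\|\le\beta_0\|p_i\|+C\rho_i^2\le\big(\beta_0+C\|p_i\|\big)\|p_i\| .$$

Since $p_i\to0$, it decays geometrically. So do $\rho_i$, $u_i$ and the increments of $\Lambda_i$. ∎

### C. Vanishing step sizes

Split a tuple as $M=M^{\rm d}+M^{\rm o}$, where $M^{\rm d}$ contains the diagonal blocks and $M^{\rm o}$ the off-diagonal ones. The two parts are orthogonal. Since $B(R)=0$, they have sums $R$ and $0$ when $M$ has sum $R$. Distances in this subsection refer to $\|\cdot\|_L$.

The next lemma is an error bound of the type known for linear matrix inequalities [16]. What matters here is that its second estimate is linear in $g$. It is proved in Appendix A.

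**Lemma V.4.** *For every bounded set of tuples $M$ with sum $R$, there is a $C$ such that*

$$\|M^{\rm o}\|_L^2\le Cg(M),\qquad \operatorname{dist}(M^{\rm d},\Omega_0)\le Cg(M).$$

*Proof of Theorem IV.2(a):* Eventually $3\mu_{i-1}\le\mu^*$, and we consider only such $i$. By (10) with $Y=Y^\circ$, the run is bounded. Put

$$\chi_i=\|M^{(i),\rm o}\|_L,\qquad \delta_i(\theta)=\operatorname{dist}(M^{(i),\rm d},\Omega_\theta),\qquad \Psi_i(\mu)=\frac{\chi_i^2+\delta_i(3\mu)^2}{\mu^2}.$$

The numerator of $\Psi_i(\mu)$ is the squared distance from $M^{(i)}$ to $\Omega_{3\mu}$. Applying (11) to the nearest point of $\Omega_{3\mu_i}$ gives

$$\Psi_{i+1}(\mu_i)\le\Psi_i(\mu_i)-2g_i/\mu_i-2e_i. \tag{17}$$

It remains to account for the change of step size. Let $\alpha_i=1/\mu_i-1/\mu_{i-1}\ge0$. The functions $\delta_i$ are uniformly bounded on $[0,\mu^*]$, and they are convex by (7). Hence

$$\frac{\delta_i(3\mu_i)}{\mu_i}\le\frac{\delta_i(3\mu_{i-1})}{\mu_{i-1}}+\alpha_i\delta_i(0),\qquad \frac{\chi_i}{\mu_i}=\frac{\chi_i}{\mu_{i-1}}+\alpha_i\chi_i .$$

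For nonnegative numbers, $x\le y+z$ implies $x^2\le y^2+2xz$. With Lemma V.4, we obtain

$$\Psi_i(\mu_i)-\Psi_i(\mu_{i-1})\le\frac{2\alpha_i}{\mu_i}\big(\chi_i^2+\delta_i(3\mu_i)\delta_i(0)\big)\le\frac{C\alpha_ig_i}{\mu_i}.$$

Since $\alpha_i\to0$, eventually $C\alpha_i\le2$. Then (17) gives $\Psi_{i+1}(\mu_i)\le\Psi_i(\mu_{i-1})-2e_i$, and summation proves the claim. ∎

### D. Proof of the main convergence theorems

*Proof of Theorem IV.4:* Comparing $x_i$ with $x^*$ in (4) gives $\langle\Lambda_i,h(x_i)\rangle\le f(x^*)-f(x_i)$. By Condition 2, $\langle\Lambda_i-\Lambda^\circ,h(x_i)\rangle\le-c\|x_i-x^*\|^2$. Therefore

$$\|\Lambda_{i+1}-\Lambda^\circ\|^2\le\|\Lambda_i-\Lambda^\circ\|^2-\mu(2c-\mu\ell^2)\|x_i-x^*\|^2 .$$

The errors are thus square-summable, and Theorem V.3 applies. ∎

We now write (2) and (3) in the form (4). Suppose that $f_k(x)=\langle c_k,\Phi(x)\rangle$ on $\mathcal S_0$, for a map $\Phi$ into a Hilbert space. Orient the links arbitrarily, and set

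$$\mathcal S=\mathcal S_0^K,\qquad f=\sum_kf_k(x_k),\qquad h=\big(\Phi(x_k)-\Phi(x_q)\big)_{\text{links }k\to q}.$$

The Lagrangian is $\sum_k\langle c_k+\Theta_k,\Phi(x_k)\rangle$, where $\Theta_k$ is the sum of the multipliers leaving $k$ minus the sum of those entering $k$. With $\Lambda_1=0$, iteration (4) becomes (3) for the kernel $\langle\Phi(x),\Phi(y)\rangle$.

Since the network is connected, every zero-sum tuple $\Theta$ arises from some multiplier. In particular, some $\Lambda^\circ$ gives the Lagrangian $\frac1K\sum_kF(x_k)$, where $F=\sum_kf_k$. Condition 2 therefore holds if $F$ grows quadratically away from its minimizer $x^*$. If $\Phi'(x^*)$ is injective, the kernel of $h'$ consists of the tuples $(v,\dots,v)$. These are velocities of curves with $x_1=\dots=x_K$, so Condition 3 holds.

*Proof of Corollary IV.5:* Take $\Phi(x)=\kappa(x,\cdot)\in H^s$, and let $c_k$ be $f_k$ times a smooth cutoff equal to $1$ on $\mathcal S_0$. The Fourier transform of $\Phi(x)$ is a constant multiple of $e^{-\mathrm j\zeta^Tx}(1+\|\zeta\|^2)^{-s}$. Since $\int(1+\|\zeta\|^2)^{4-s}d\zeta<\infty$, dominated convergence shows that $\Phi$ is $C^4$. The same formula shows that $\Phi'(x)v\ne0$ for $v\ne0$. Quadratic growth of $F$ follows from the Hessian assumption, uniqueness and compactness. Conditions 1–3 hold, and Theorem IV.4 applies. ∎

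*Proof of Theorem IV.1(a) and (b):* Sum (10) with $Y=Y^\circ$ and $\theta=\mu^*$. Since $\|M^{(1)}-Y^\circ\|_*^2\le\Gamma$, this gives (5).

For (b), use the construction above with $\mathcal S_0=\mathcal G$, $\Phi(X)=X$ and $c_k=R_k$. The set $\mathcal G$ is a compact smooth manifold, and (8) gives $\langle R,X-X^*\rangle\ge\Delta\,\varepsilon(X)$. Conditions 1–3 therefore hold. By (5), Theorem V.3 applies for every $\mu<\mu^*$. ∎

Theorem IV.3 is proved in Appendix B.

**Remark II:** Suppose that, in each iteration, each link works in both directions with probability $p>0$, independently of the past, and that (2) uses only the working links. Their Laplacian $L_i$ has mean $pL$. It also satisfies $L_i\preceq L$, and hence $L_iL^\dagger L_i\preceq L_i$. For $\mu<\mu^*$, the proof of (10) then gives an expected decrease of at least $2p\mu(\mu^*-\mu)e_i$. So (5) holds in expectation with an extra factor $1/p$, and $e_i\to0$ almost surely.

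## VI. Counterexamples

### A. Fixed step sizes at or above the threshold

*Proof of Theorem IV.1(c):* Let $v_1,\dots,v_N$ be orthonormal eigenvectors of $R$, and let $\bar\lambda=(\lambda_r+\lambda_{r+1})/(2K)$. For numbers $\gamma_k$ with sum $\Delta$, the matrices

$$M_k=\sum_{j\ne r,r+1}\frac{\lambda_j}{K}v_jv_j^T+\Big(\bar\lambda-\frac{\gamma_k}2\Big)v_rv_r^T+\Big(\bar\lambda+\frac{\gamma_k}2\Big)v_{r+1}v_{r+1}^T \tag{18}$$

have sum $R$. If $\gamma_k>0$, the unique local minimizer is $X^*$. If $\gamma_k<0$, it is $X'=X^*-v_rv_r^T+v_{r+1}v_{r+1}^T$, which has $\varepsilon(X')=1$. If $\gamma_k=0$, we let the node choose $X'$.

Let $\mathcal F=\{k:\gamma_k\le0\}$. The update (2) preserves the form (18). For each link between $k\in\mathcal F$ and $q\notin\mathcal F$, it transfers $2\mu$ from $\gamma_q$ to $\gamma_k$. This is a parallel chip-firing game, and we adapt the orientation argument of [12].

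Choose an acyclic orientation of the network, with out-degrees $o_k$. Define $R_k$ by (18) with $\gamma_k=2\mu o_k-\zeta_k$, where the $\zeta_k\ge0$ have sum $2\mu E-\Delta\ge0$. We claim that, in every iteration, some acyclic orientation satisfies

$$\gamma_k\le2\mu o_k\quad\text{for all }k. \tag{19}$$

Suppose that (19) holds before an update. Direct all links between $\mathcal F$ and its complement away from $\mathcal F$. No directed cycle can cross this cut, so the orientation stays acyclic. Let $n_k$ be the number of cut links at node $k$.

- If $k\in\mathcal F$, the new $\gamma_k$ is at most $2\mu n_k$, and the new $o_k$ is at least $n_k$.
- If $k\notin\mathcal F$, then $\gamma_k$ drops by $2\mu n_k$, while $o_k$ drops by at most $n_k$.

This proves the claim. Every acyclic orientation has a node with $o_k=0$. By (19), that node chooses $X'$, so $e_i\ge1$ for all $i$.

If $\mu>\mu^*$, we can choose all $\zeta_k$ outside $2\mu\mathbb Z$, since $K\ge2$. Then no $\gamma_k$ ever equals zero. ∎

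### B. Harmonic step sizes

*Proof of Theorem IV.2(b):* Scaling the data and the step sizes by a common factor does not change the estimates. We may therefore assume that $\mu_i\le1/i$. Take

$$R_1=\begin{bmatrix}0&30&0\\30&300&0\\0&0&-29\end{bmatrix},\qquad R_2=\begin{bmatrix}0&-30&0\\-30&180&0\\0&0&180\end{bmatrix}.$$

Then $R=\mathrm{diag}(0,480,151)$ and $x^*=(1,0,0)^T$. Node 1 selects $(0,0,1)^T$ whenever this vector is a minimizer. We call such an iteration a *swap*.

The pair $Y_1=\mathrm{diag}(0,300,1)$, $Y_2=\mathrm{diag}(0,180,150)$ lies in $\Omega_1$. For two nodes, $\|Z\|_*^2=[Z_1,Z_1]=[Z_2,Z_2]$. Since $\mu_i\le1$, (10) gives $\|M^{(i)}-Y\|_*^2\le1800$ for all $i$. A difference of two diagonal entries of $M_k^{(i)}$ thus stays within $60$ of its value in $Y_k$.

We show by induction that

$$M_1=\begin{bmatrix}a_1&b&0\\b&a_1+\gamma_1&0\\0&0&z_1\end{bmatrix},\qquad M_2=\begin{bmatrix}a_2&-b&0\\-b&a_2+\gamma_2&0\\0&0&z_2\end{bmatrix},\qquad 0<b\le30 .$$

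The preceding bound gives $120\le\gamma_2\le240\le\gamma_1\le360$ and $z_2-a_2\ge90$. Define angles $0<\phi_1\le\phi_2<\pi/4$ by $\tan2\phi_k=2b/\gamma_k$. Node 2 always selects $(\cos\phi_2,\sin\phi_2,0)^T$. Node 1 swaps exactly when

$$z_1-a_1\le-b\tan\phi_1, \tag{20}$$

and otherwise selects $(\cos\phi_1,-\sin\phi_1,0)^T$. The zero pattern is therefore preserved.

The entry $b$ decreases by $\mu_i\sin\phi_2\cos\phi_2$, and by a further $\mu_i\sin\phi_1\cos\phi_1$ if there is no swap. Moreover, $\sin\phi_k\cos\phi_k=b/\sqrt{\gamma_k^2+4b^2}$ lies between $b/400$ and $b/120$. Hence

$$(1-\mu_i/60)\,b^{(i)}\le b^{(i+1)}\le(1-\mu_i/400)\,b^{(i)}, \tag{21}$$

which completes the induction. Because $(1-1/(60i))^2\ge i/(i+1)$, we also have $(b^{(i)})^2\ge900/i$. In iteration $i$, therefore,

$$b\tan\phi_1\ge b^2/400>2\mu_i. \tag{22}$$

If $\sum\mu_i<\infty$, then (21) keeps $b$, and hence $\phi_2$, away from zero. Thus $e_i\not\to0$.

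If $\sum\mu_i=\infty$, then $b\to0$. The first iteration is a swap, since $z_1-a_1=-29$ and $b\tan\phi_1\le3$. Suppose that iteration $j$ is the last swap. It raises $z_1-a_1$ by at most $2\mu_j$, so $z_1-a_1$ is still strictly negative afterwards, by (20) and (22). In later iterations $z_1$ is constant, and $a_1$ increases by $\mu_i(\cos^2\phi_1-\cos^2\phi_2)\ge0$. Since $b\tan\phi_1\to0$, condition (20) eventually holds again, which is a contradiction. So there are infinitely many swaps, and $e_i\ge1$ at each of them. ∎

In this example $\mu^*=75.5$. Every smaller fixed step size gives geometric convergence, whereas $\mu_i=1/i$ gives an estimate orthogonal to the solution infinitely often.

## VII. Conclusions

We have shown that D-TLS needs no separation of the local eigenvalues when the network-wide matrix has an eigengap $\Delta$ and the step size is chosen properly. The exact worst-case threshold for fixed steps is $\Delta/(2E)$ on every connected network, and every run below it converges geometrically. Steps $ci^{-p}$ with $0<p<1$ always converge, while harmonic steps can fail. With global local solvers and a small fixed step, the same exchange of estimates minimizes sums of smooth nonconvex costs that have a unique nondegenerate minimizer on a compact set. The bound (5) is explicit, but the geometric rate is not. It remains open whether a simple modification of D-TLS has a geometric rate that is uniform over all runs.

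## Appendix

### A. Proof of Lemma V.4

Write $g=g(M)$. Let $a$ and $z$ be unit vectors in the range and the kernel of $X^*$, respectively. For every unit vector $v$ in their span, $X^*-aa^T+vv^T$ belongs to $\mathcal G$. Hence $v^TM_kv\ge a^TM_ka-g$, which means that

$$\begin{bmatrix}g&z^TM_ka\\z^TM_ka&z^TM_kz-a^TM_ka+g\end{bmatrix}\succeq0 .$$

On a bounded set, the determinant gives $(z^TM_ka)^2\le Cg$. This proves the first estimate.

The second diagonal entry gives $\lambda_{\min}(D(M_k))-\lambda_{\max}(A(M_k))\ge-g$. Let $t=g/(g+\mu^*)$. By concavity and $d_k\ge1$, the tuple $(1-t)M^{\rm d}+tY^\circ$ lies in $\Omega_0$. Its distance to $M^{\rm d}$ is $t\|M^{\rm d}-Y^\circ\|_L\le Cg$. ∎

### B. Proof of Theorem IV.3

Consider an iteration in which node $k$ does not reset. Write $x=x_k^{(i)}$, $x'=x_k^{(i-1)}$ and $\bar M=M_k^{(i)}-\sigma_kI$. Then $\bar M\succ0$ and $\bar Mx=\nu x'$, where $\nu=1/\|\bar M^{-1}x'\|\le\omega d_k$. Since $[I,xx^T-X^*]=0$, formula (9) with $y=(I-X^*)x$ gives

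$$[M_k^{(i)},xx^T-X^*]=[\bar M,xx^T-X^*]\le\nu\,y^Tx'\le\frac{\omega d_k}2\big(\varepsilon(xx^T)+\varepsilon(x'x'^T)\big).$$

At a reset, the left side is nonpositive by Lemma V.1(i). With $V_i=\|M^{(i)}-Y^\circ\|_*^2$ and $e_0=0$, identity (6) therefore yields

$$V_{i+1}\le V_i-2\mu(\mu^*-\mu)e_i+\mu\omega(e_i+e_{i-1}).$$

Summation gives the stated bound. It also shows that the $M_k^{(i)}$, and hence the shifts, are bounded.

By (8), the increments of the diagonal blocks are $O(e_i)$, so these blocks converge. The vector $M_k^{(i)}x$ is a combination of $x$ and $x'$ with bounded coefficients, and both vectors approach $\pm x^*$. Hence $B(M_k^{(i)})\to0$, and $M_k^{(i)}$ has a limit.

Suppose that node $k$ resets infinitely often. Then $x^*$ is an eigenvector for the smallest eigenvalue $\lambda$ of this limit, and $\sigma_k\to\lambda-\omega d_k/2$. For large $i$ we therefore have $\bar M\succ0$ and

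$$\frac1{\|\bar M^{-1}x'\|}\le\frac1{x'^T\bar M^{-1}x'}\le x'^T\bar Mx'\longrightarrow\frac{\omega d_k}2 .$$

Both tests are then passed in all late iterations, which is a contradiction. ∎
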